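# Sharp Error Bounds for a Gradient-Like Robbins-Monro Algorithm with Non-Monotone Weights and Multiple Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a deterministic Robbins-Monro recursion whose iterates remain in a compact subset of the domain of a continuously differentiable function $f$. We assume that $f$ is the gradient of a function $V$ or, more generally, is uniformly comparable to this gradient in size and direction. The limit superior of $\|f\|$ along the iterates is then bounded by a constant times a power of the amount by which the noise violates the Kushner–Clark condition. The exponent is $1$ when the Jacobian has corank at most one at the zeros, a case that contains Findley's scalar theorem. It is $2(k-m)/(3(k-1))$ when the largest corank is $m\ge2$ and $V$ has $k>m$ continuous derivatives, and it is $2/3$ when $V$ is analytic. None of these exponents can be increased for its class of functions. For analytic $V$, the previously known exponent was $1/2$.

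## 1 Introduction

This note concerns the accuracy with which the deterministic recursion

$$\theta_t=\theta_{t-1}-\delta_t f(\theta_{t-1})+\delta_t w_t,\quad t\ge1, \tag{1}$$

solves the equation $f(\theta)=0$. The $R^d$-valued function $f$ is continuously differentiable on an open set $\Theta\subseteq R^d$ and may be singular elsewhere. Its set of zeros $\Theta_0$ may be infinite. Of the weights we ask only that

$$\delta_t\ge0,\qquad \delta_t\to0,\qquad \tau_t=\delta_1+\cdots+\delta_t\to\infty. \tag{2}$$

We suppose that $\theta_t$ eventually stays in a compact set $Q\subset\Theta$, and we write $K$ for its set of cluster points. The noise is measured by

$$r(t)=\max\Big\{\Big\|\sum_{u=t+1}^{v}\delta_uw_u\Big\|:\ v\ge t,\ \tau_v-\tau_t\le1\Big\},\qquad \bar r=\limsup_{t\to\infty}r(t). \tag{3}$$

The condition of Kushner and Clark (1978) is $\bar r=0$.

Building on lemmas of Fradkov in Derevitzkiĭ and Fradkov (1981), Findley (2002) proved that

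$$K\subseteq\Theta_0 \tag{4}$$

when $d=1$, $w_t$ is bounded and $\bar r=0$. For $d>1$, he identified a gap in the derivation of (4) from the existence of a function $V$ with

$$\nabla V(\theta)^Tf(\theta)>0\quad\text{whenever } f(\theta)\ne0. \tag{5}$$

Some further hypothesis is in fact needed; see the Remark at the end of this note. We use a uniform version of (5): for some $0<a\le1/2$,

$$\nabla V(\theta)^Tf(\theta)\ge a\left(\|\nabla V(\theta)\|^2+\|f(\theta)\|^2\right). \tag{6}$$

This holds when $f=\nabla V$, and so it holds whenever $d=1$. On compact sets, it also holds when $f=M\nabla V$ for a continuous matrix function $M$ with $M+M^T$ positive definite. Conditions of this type appear in Absil, Mahony and Andrews (2005) and Dereich and Kassing (2021).

Since (4) means that $f(\theta_t)\to0$, its quantitative form is

$$\limsup_{t\to\infty}\|f(\theta_t)\|\le C\,\bar r^{\,\gamma}. \tag{7}$$

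Our Proposition establishes (7) under (6), with no assumption on $w_t$, and determines the best exponents. Let $m$ be the largest corank of the Jacobian $\nabla f$ on $\Theta_0$. Part (a) gives $\gamma=1$ when $m\le1$; Findley's theorem is the special case $d=1$, $\bar r=0$. Part (b) gives $\gamma=2(k-m)/(3(k-1))$ when $m\ge2$ and $V$ has $k>m$ continuous derivatives. Part (c) gives $\gamma=2/3$ for every analytic $V$, which covers the rational derivatives that motivated Findley's work. It also gives a rate at which $f(\theta_t)$ tends to zero when $\bar r=0$. Part (d) shows that the exponents are sharp.

The qualitative statement (4) is well understood. Benaïm (1996, 1999) showed that it follows from (5) and $\bar r=0$ when $V(\Theta_0)$ has empty interior. An example of Hurley (1995) shows that even gradients need some such condition.

The best quantitative results known to us are for $f=\nabla V$. Tadić and Doucet (2017, Theorem 2.1) take $w_t$ to be the sum of a Kushner–Clark sequence and a bias of asymptotic size $\eta$, so that $\bar r\le\eta$. They bound the left side of (7) by a multiple of $\eta^{(k-d)/(2(k-1))}$ when $V$ has $k>d$ derivatives, and of $\eta^{1/2}$ when $V$ is analytic. For $k$ times continuously differentiable and for analytic $V$, our exponents are at least $4/3$ times theirs, and the corank replaces the dimension. Under the Łojasiewicz inequality (9) below, Tadić (2015, Theorem 2.2) obtains a rate of the form (10), with exponent $\mu/2$, for noise of order $\tau_t^{-\alpha}$ with $\alpha>1$. When the Hessian of $V$ is locally Lipschitz, part (c) raises this exponent to $\min\{1,2\mu/3\}$ and removes the restriction on $\alpha$. Tadić also proves convergence of $\theta_t$ in the presence of continua of zeros, a question we do not treat.

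Like Tadić and Doucet, we first bound the oscillation of $V(\theta_t)$ by the measure of a set of nearly critical values. The usual next step rests on the fact that a gradient of size $G$ forces $V$ to fall by a multiple of $G^2$. Our main new tool, Lemma 2, shows that when the Hessian is Lipschitz, a gradient that rises to $G$ and then subsides costs a multiple of $G^{3/2}$. The linear bound of part (a) requires a separate argument.

## 2 The Proposition and Lemmas

Norms are Euclidean. For real $k>1$, let $n$ be the largest integer less than $k$. We say that a function has *smoothness* $k$ if its derivatives of order $n$ exist and are locally Hölder continuous with exponent $k-n$. A function with $k$ continuous derivatives has smoothness $k$. We set

$$m=\max_{z\in\Theta_0}\dim\ker\nabla f(z),\qquad \beta=\min\left\{\frac23,\ 1-\frac1k\right\}, \tag{8}$$

with $m=0$ if $\Theta_0$ is empty. We say that $V$ has *Łojasiewicz exponent* $\mu$ if each $z\in\Theta_0$ has a neighborhood on which

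$$|V(\theta)-V(z)|\le M_z\|\nabla V(\theta)\|^{\mu} \tag{9}$$

for some constant $M_z$. One may always shrink $\Theta$ to a smaller neighborhood of $Q$. After this is done, every analytic $V$ satisfies (9) with some $1<\mu<2$ (Łojasiewicz, 1965). Finally, let $r^*(t)=\sup\{r(u):\tau_u\ge\tau_t/2\}$.

**Proposition** *Let $f$ be continuously differentiable on $\Theta$, let $V$ be twice continuously differentiable and satisfy (6) on $\Theta$, and let $Q\subset\Theta$ be compact. In each of the cases (a)–(c), there is a constant $C$ such that (7) holds for all sequences that satisfy (1) and (2) and have $\theta_t\in Q$ for large $t$.*

(a) *If $m\le1$, then $\gamma=1$.*

(b) *If $m\ge2$ and $V$ has smoothness $k>m$, then $\gamma=\beta(k-m)/(k-1)$.*

(c) *If $V$ has smoothness $3$ and Łojasiewicz exponent $\mu\in(1,2)$, then $\gamma=\min\{1,2\mu/3\}$. Moreover, each such sequence with $\bar r=0$ satisfies*

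$$\|f(\theta_t)\|=O\left(\left\{r^*(t)+\tau_t^{-1/(2-\mu)}\right\}^{\gamma}\right). \tag{10}$$

(d) *Fix any weights satisfying (2). Given $2\le m\le d$, $k>m$ and an exponent larger than the one in (b), there are $f=\nabla V$ and $Q$ as in (b) for which (7) with that exponent fails for every $C$. The same is true of (c) when $\mu=3n/(3n-1)$, $n=1,2,\ldots$, with $V$ a polynomial in two variables. In particular, no exponent above $2/3$ is valid for all polynomials $V$.*

The exponent in (a) is also best possible, as $f(\theta)=\theta$ with constant noise shows. We precede the lemmas with three observations.

(i) If $\bar r=0$, then $\theta_t-\theta_{t-1}\to0$, so the compact set $K$ is connected. Thus (7) yields not only (4) but also convergence of $\theta_t$ to a zero whenever $\Theta_0$ is totally disconnected, and in particular when it is finite.

(ii) Fix $b>0$ so that $\tilde Q=\{\theta:\operatorname{dist}(\theta,Q)\le b\}$ lies in $\Theta$, and put $L=1+\max_{\tilde Q}\|\nabla f\|$. By (6), $a\|f\|\le\|\nabla V\|\le\|f\|/a$, so $\Theta_0$ is the set of critical points of $V$.

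(iii) For $z\in\Theta_0$, put $A=\nabla f(z)$ and $H=\nabla^2V(z)$. Expanding (6) at $z$ gives

$$x^THAx\ge a\left(\|Hx\|^2+\|Ax\|^2\right), \tag{11}$$

and hence $\ker A=\ker H$. If $Ax=i\omega x$ for a complex vector $x$ and real $\omega$, then $\bar x^THAx$ has zero real part. Applying (11) to the real and imaginary parts of $x$ gives $Ax=0$. If $x$ is real and $A^2x=0$, then $HAx=0$, and again $Ax=0$. Therefore $R^d=\ker A\oplus\operatorname{range}A$, and every solution of $X'=-AX$ that is bounded on the whole real line is a constant in $\ker A$.

The first lemma replaces the sequence by a curve $y(s)$. It combines the interpolation of Kushner and Clark (1978) with a noise decomposition of the kind used by Wang, Chong and Kulkarni (1996). For any curve, we write $F(s)=\nabla V(y(s))$. Statements about derivatives refer to the points where they exist.

**Lemma 1** *There are constants $\rho_0,c\in(0,1)$ and $C_1,C_2\ge1$, depending only on $f$, $V$ and $Q$, with the following property. Suppose that $0<\rho\le\rho_0$, and that $\theta_t\in Q$, $\delta_t\le\rho_0$ and $r(t)\le\rho$ for all $t\ge t_0$. Then there is a piecewise linear curve $y:[\tau_{t_0},\infty)\to\tilde Q$ such that $\|y(\tau_t)-\theta_t\|\le2\rho$ for $t\ge t_0$, $y(\tau_t)=\theta_t$ for infinitely many $t$, and*

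$$\|y'+f(y)\|\le C_1\left(\rho+\delta_t\|f(y)\|\right)\quad\text{on }(\tau_{t-1},\tau_t), \tag{12}$$

$$\frac{d}{ds}V(y)\le-c\,\|F\|\max\{\|F\|,\|y'\|\}\quad\text{whenever }\|F\|\ge C_2\rho. \tag{13}$$

**Proof.** Set $C_1=10L$, and choose $\rho_0$ so that $C_1\rho_0\le a$ and $\rho_0(4+\max_Q\|f\|)\le b$. Let $t_{j+1}$ be the largest $v$ with $\tau_v-\tau_{t_j}\le1$. Then $\tau_{t_{j+1}}-\tau_{t_j}\ge1/2$. Hence the average $\bar w_j$ of the $w_u$, $t_j<u\le t_{j+1}$, with weights $\delta_u$ satisfies $\|\bar w_j\|\le2\rho$. Define

$$y(\tau_t)=\theta_t-\sum_{u=t_j+1}^{t}\delta_u(w_u-\bar w_j),\qquad t_j\le t\le t_{j+1},$$

and interpolate linearly. The sum has norm at most $2\rho$ and vanishes at $t_j$ and $t_{j+1}$.

On $(\tau_{t-1},\tau_t)$ we have $y'=-f(\theta_{t-1})+\bar w_j$, and so

$$\|y-\theta_{t-1}\|\le4\rho+\delta_t\|f(\theta_{t-1})\|\le b. \tag{14}$$

Since $L\delta_t\le1/2$, it follows that

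$$\|f(y)-f(\theta_{t-1})\|\le2L\left(4\rho+\delta_t\|f(y)\|\right),$$

which gives (12).

Now put $C_2=4C_1/a$ and suppose that $\|F\|\ge C_2\rho$. By (12), $\|y'+f(y)\|\le a\|F\|/4+a\|f(y)\|$. Thus $\|y'\|\le3\|F\|/a$, and (6) yields

$$\frac{d}{ds}V(y)\le-a\|F\|^2-a\|f(y)\|^2+\frac a4\|F\|^2+a\|F\|\,\|f(y)\|\le-\frac a4\|F\|^2.$$

So (13) holds with $c=a^2/12$. ■

The next lemma is the source of the exponent $\beta$. Its proof shows that the gradient of a quadratic function cannot be much larger in the middle of a descending curve than at both ends. A curve on which this happens must therefore be long enough for $V$ to depart from its quadratic approximation.

**Lemma 2** *Let $V$ have smoothness $k\ge2$. There are constants $0<\kappa<1$ and $c'>0$ with the following property. Let $y$ be a piecewise linear curve in $\tilde Q$, defined on a compact interval $I_1$, along which $dV(y)/ds\le-c\|F\|\,\|y'\|$. Suppose that $\|F(s_*)\|=G>0$ for some $s_*\in I_1$, and that $\|F\|\ge\kappa G$ on $I_1$, with equality at both ends. Then $V(y)$ falls by at least $c'G^{1/\beta}$ over $I_1$.*

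**Proof.** We may replace $k$ by $\min\{k,3\}$, so that $1/\beta=k/(k-1)$. Define

$$D=2+\frac8c,\qquad R=\frac{4\sqrt d\,D}{c},\qquad\kappa=R^{-d},\qquad g_j=R^{j-1}\kappa G\quad(1\le j\le d).$$

Let $\ell$ be the length of the curve, let $p=y(s_*)$, and put

$$P(s)=\nabla V(p)+\nabla^2V(p)\,(y(s)-p).$$

By Taylor's theorem and compactness, there is a constant $M>0$, depending only on $V$ and $\tilde Q$, such that $\|F-P\|\le M\ell^{k-1}$ on $I_1$. The fall of $V$ is at least $cg_1\ell$. It therefore suffices to prove that $M\ell^{k-1}>cg_1/4$. Assume instead that

$$\|F-P\|\le cg_1/4\quad\text{on }I_1. \tag{15}$$

Use orthonormal coordinates in which $\nabla^2V(p)$ is diagonal, with eigenvalues ordered so that $|\lambda_1|\le\cdots\le|\lambda_d|$. Then $P_i'=\lambda_iy_i'$. For $2\le j\le d$, let $I_j$ run from the last time before $s_*$ to the first time after $s_*$ at which $\|F\|=g_j$. Thus $I_1\supseteq\cdots\supseteq I_d$, we have $\|F\|\ge g_j$ on $I_j$, and $\|P\|\le2g_j$ at both ends of $I_j$. We show by induction on $j$ that

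$$|P_j|\le Dg_j\quad\text{on }I_j. \tag{16}$$

Suppose that (16) holds for all indices below $j$. On $I_j$, the vector $(P_1,\ldots,P_{j-1})$ then has norm at most $\sqrt d\,Dg_j/R=cg_j/4$. Together with (15), this gives

$$\sum_{i\ge j}P_iy_i'=F^Ty'-(F-P)^Ty'-\sum_{i<j}P_iy_i'\le-\frac c2\,g_j\|y'\|\quad\text{on }I_j. \tag{17}$$

If $\lambda_j=0$, then $P_j$ is constant, and (16) follows from its value at an end of $I_j$. Otherwise, the left side of (17) is the derivative of $\sum_{i\ge j}P_i^2/(2\lambda_i)$. At each end of $I_j$, this sum has absolute value at most $2g_j^2/|\lambda_j|$. Integrating (17), we find

$$\int_{I_j}\|y'\|\,ds\le\frac{8g_j}{c|\lambda_j|}.$$

Hence $|P_j|\le2g_j+8g_j/c=Dg_j$ on $I_j$, which completes the induction.

Evaluating (16) at $s_*$ now gives $G=\|P(s_*)\|\le\sqrt d\,Dg_d=cG/4$, a contradiction. ■

**Lemma 3** *Let $V$ have smoothness $k\ge2$. There is a constant $C_3$ such that, if $y$ is a curve from Lemma 1 and $V(y(s))$ stays in an interval of length $E>0$ for $s\ge T$, then*

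$$\|F(s)\|\le C_3\max\{\rho,E^\beta\}\quad\text{for all } s\ge T+E/(c\rho^2).$$

**Proof.** Let $G=\|F(s)\|$. We may assume that $\kappa G>C_2\rho$. By (13), any subinterval of $[T,\infty)$ on which $\|F\|\ge\kappa G$ has duration less than $E/(c\rho^2)$. So $\|F\|$ equals $\kappa G$ at some time in $[T,s)$ and at some time after $s$. Lemma 2, applied between the nearest such times, gives $c'G^{1/\beta}\le E$. ■

To bound $E$, let $\nu(\eta)$ denote the Lebesgue measure of the compact set

$$N(\eta)=\{V(\theta):\theta\in\tilde Q,\ \|\nabla V(\theta)\|\le\eta\}.$$

We shall use the following theorem of Yomdin (1983); see also Yomdin and Comte (2004). *The values that a polynomial takes at those points of a ball of radius $\omega$ where its gradient has norm at most $\eta$ can be covered by intervals of length $\eta\omega$, whose number is bounded in terms of the degree and the number of variables alone.*

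**Lemma 4** *(cf. Tadić and Doucet, 2017). Every curve from Lemma 1 satisfies*

$$\limsup_{s\to\infty}V(y(s))-\liminf_{s\to\infty}V(y(s))\le\nu(C_2\rho).$$

*As $\eta\to0$, we have $\nu(\eta)\to0$ in case (a), $\nu(\eta)=O(\eta^{(k-m)/(k-1)})$ in case (b), and $\nu(\eta)=O(\eta^\mu)$ in case (c).*

**Proof.** By (13), $V(y)$ can cross a level outside $N(C_2\rho)$ only in the downward direction. So every level strictly between the lower and upper limits belongs to $N(C_2\rho)$. This proves the first assertion.

For small $\eta$, the points that define $N(\eta)$ lie in any prescribed neighborhood of $\Theta_0\cap\tilde Q$. By compactness, it is enough to work near one zero $z$. Case (c) is then immediate from (9).

For the other cases, we make the standard Lyapunov–Schmidt reduction. Take orthogonal coordinates $(u,v)$ centered at $z$, with $u\in\ker\nabla^2V(z)$. By (iii), $u$ has at most $m$ components. Near $z$, the Implicit Function Theorem solves $\partial_vV=0$ as $v=\phi(u)$, and $\|v-\phi(u)\|=O(\|\partial_vV(u,v)\|)$. The function $U(u)=V(u,\phi(u))$ has gradient $\partial_uV(u,\phi(u))$. Thus $\|\nabla V(u,v)\|\le\eta$ implies

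$$\|\nabla U(u)\|=O(\eta),\qquad V(u,v)=U(u)+O(\eta^2). \tag{18}$$

In case (a), $U$ is a continuously differentiable function of at most one variable, so its critical values form a null set by Sard's theorem. Hence $\nu(0)=0$, and $\nu(\eta)\to0$ because $N(\eta)$ decreases to $N(0)$.

In case (b), $\phi$ and $\nabla U$ have smoothness $k-1$, so $U$ has smoothness $k$. Cover the range of $u$ by $O(\omega^{-m})$ balls of radius $\omega=\eta^{1/(k-1)}$. On each ball, a Taylor polynomial approximates $U$ to within $O(\eta\omega)$, and its gradient approximates $\nabla U$ to within $O(\eta)$. Since $\eta^2\le\eta\omega$, (18) and Yomdin's theorem show that each ball contributes measure $O(\eta\omega)$. The total is $O(\eta\omega^{1-m})=O(\eta^{(k-m)/(k-1)})$. ■

Lemmas 3 and 4 give

$$\limsup_{s\to\infty}\|f(y(s))\|\le a^{-1}C_3\max\{\rho,\ \nu(C_2\rho)^\beta\}, \tag{19}$$

and Lemma 1 gives

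$$\|f(\theta_t)\|\le\|f(y(\tau_t))\|+2L\rho. \tag{20}$$

If $\bar r<\rho_0$, we let $\rho$ decrease to $\bar r$ and obtain (7) in cases (b) and (c). If $\bar r\ge\rho_0$, then (7) follows from the boundedness of $f$ on $Q$. The next lemma completes part (c).

**Lemma 5** *In case (c), $\bar r=0$ implies (10).*

**Proof.** By (7) and (i), $K$ is a connected subset of $\Theta_0$. By (9), $V$ has a constant value $V_\infty$ on $K$, and $|V-V_\infty|\le M\|\nabla V\|^\mu$ on a neighborhood of $K$ for some $M>0$.

Given a large $t$, let $t_0$ be the first index with $\tau_{t_0}\ge\tau_t/2$. Apply Lemma 1 with

$$\rho=r^*(t)+\Lambda\tau_t^{-1/(2-\mu)},$$

where the constant $\Lambda$ will be chosen below. By (14), the curve lies in the neighborhood just mentioned once $t$ is large enough. Put $X=V(y)-V_\infty$ and $E_0=M(C_2\rho)^\mu$. By (13),

$$X'\le-c\,(|X|/M)^{2/\mu}\quad\text{whenever }|X|>E_0.$$

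If $X$ were ever below $-E_0$, it would decrease from then on. This is impossible, since $X\to0$ along the times at which $y(\tau_u)=\theta_u$. If $X(s)>E_0$, then $X>E_0$ throughout $[\tau_{t_0},s]$, and on this interval $X^{1-2/\mu}$ increases at a rate bounded below by a positive constant. Hence

$$s-\tau_{t_0}=O(E_0^{1-2/\mu})=O(\rho^{\mu-2}).$$

Lemma 3, with $E=2E_0$ and $\beta=2/3$, now gives $\|F(s)\|=O(\rho^\gamma)$ for $s\ge\tau_{t_0}+C_4\rho^{\mu-2}$. Here $C_4$ does not depend on $t$ or $\Lambda$. Because $\rho^{\mu-2}\le\Lambda^{\mu-2}\tau_t$ and $\tau_{t_0}\le\tau_t/2+1$, a large enough $\Lambda$ makes $s=\tau_t$ admissible. Then (10) follows from (20). ■

We turn to part (a). The idea is that, when $m\le1$, a violation of the linear bound would make the curve pass infinitely often through a barrier that can be crossed in one direction only.

**Lemma 6** *If $m\le1$, there is a constant $C_5$ such that $\limsup_{s\to\infty}\|f(y(s))\|\le C_5\rho$ for every curve from Lemma 1. Consequently, (7) holds with $\gamma=1$.*

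**Proof.** Otherwise there are curves $y_n$, with parameters $\rho_n$, such that

$$\eta_n=\limsup_{s\to\infty}\|f(y_n(s))\|>n\rho_n.$$

As $f$ is bounded on $\tilde Q$, we have $\rho_n\to0$. Then $\eta_n\to0$ by Lemma 4 and (19), used with $k=2$. After discarding an initial piece of each curve, we may assume by (12) that

$$\|f(y_n)\|\le2\eta_n,\qquad\|y_n'+f(y_n)\|\le2C_1\eta_n/n. \tag{21}$$

In particular, $\|y_n'\|\le3\eta_n$ for large $n$. Choose a cluster point $p_n$ of $y_n$ with $\|f(p_n)\|=\eta_n$. Along a subsequence, $p_n$ converges to a zero $z$. Put $A=\nabla f(z)$.

We first find the direction of $f(p_n)$. Choose a time $s_n$, at least $n$ units after the start of $y_n$, with $\|y_n(s_n)-p_n\|\le\eta_n/n$. Set $X_n(s)=f(y_n(s_n+s))/\eta_n$. On bounded intervals, $y_n(s_n+s)\to z$ uniformly, so (21) gives $\|X_n\|\le2$ and $X_n'=-AX_n+o(1)$. By the Arzelà–Ascoli theorem, a subsequence converges to a solution of $X'=-AX$ that is bounded on the real line. From (iii), we conclude that $f(p_n)/\eta_n$ converges to a unit vector $e\in\ker A$.

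Since $m\le1$, the vector $e$ spans $\ker A$. Let $\pi$ be the linear functional that equals $1$ at $e$ and vanishes on the range of $A$. Consider the cylinder

$$B=\{z+ue+v:\ |u|\le b_1,\ v\in\operatorname{range}A,\ \|v\|\le b_2\}.$$

We call its subsets of constant $u$ *slices*, and the subset where $\|v\|=b_2$ its *wall*. (The wall is empty when $d=1$.) The matrix $A$ is injective on its range, $\pi A=0$, and $\nabla f$ is continuous. Hence, for small $b_2$ and $b_1\le b_2$, the function $f$ is injective on each slice, and

$$|\pi(f(\theta)-f(\theta'))|\le\tfrac16\|f(\theta)-f(\theta')\|$$

for $\theta,\theta'$ in the same slice. Reducing $b_1$, we can also ensure that $f$ has no zero on the wall.

Let $S_n$ be the slice through $p_n$. For large $n$ we have $\pi(f(p_n))\ge5\eta_n/6$, and therefore

$$\pi(f(\theta))\ge\eta_n/3\quad\text{for all }\theta\in S_n\text{ with }\|f(\theta)\|\le2\eta_n. \tag{22}$$

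In particular, $S_n$ contains no zero. Fix one such slice $S_*$. For all sufficiently large $n$, we have $S_n\ne S_*$, and $\|f\|>2\eta_n$ on $S_*$ and on the wall.

By (21), $y_n$ can then meet the boundary of the part of $B$ between $S_n$ and $S_*$ only in $S_n$, away from the wall. By (21) and (22), $\pi(y_n)$ is strictly decreasing near any time at which it does so. These meetings are therefore all entrances or all exits, so there is at most one.

On the other hand, in a small ball about $p_n$, the function $\pi(y_n)$ decreases at a rate of at least $\eta_n/2$, while $\|y_n'\|\le3\eta_n$. Every sufficiently close approach to $p_n$ is thus shortly preceded or followed by a meeting with $S_n$. As $p_n$ is a cluster point of $y_n$, there are infinitely many meetings. This contradiction proves the first assertion, and (7) follows from (20) as before. ■

It remains to prove part (d). By an *$\varepsilon$-loop* we mean a periodic Lipschitz curve $y$ with $\|y'+f(y)\|\le\varepsilon$ almost everywhere. Given weights satisfying (2), the points $\theta_t=y(\tau_t)$ satisfy (1) with

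$$\delta_tw_t=\int_{\tau_{t-1}}^{\tau_t}\{y'(s)+f(\theta_{t-1})\}\,ds,\qquad\|w_t\|\le\varepsilon+O(\delta_t). \tag{23}$$

Hence $\bar r\le\varepsilon$, and every point of the loop belongs to $K$.

Our loops for $f=\nabla V$ have two parts. The first is a piecewise smooth *slow path*, on which $\|\nabla V\|\le\eta$. The second is a *fall*, that is, a segment with unit direction $e$ on which $\|\nabla V+\lambda e\|\le\eta$ for some continuous $\lambda\ge0$. Traversing the slow path with speed $\eta$ and the fall with speed $\lambda+\eta$ produces a $2\eta$-loop.

**Lemma 7** *For an integer $n\ge1$, the polynomial $V(x,z)=x^3-3z^{2n}x$ has Łojasiewicz exponent $\mu=3n/(3n-1)$. For $f=\nabla V$ and $Q=[-1,1]^2$, no exponent larger than $2\mu/3$ is possible in (7).*

**Proof.** We have $\nabla V=(3x^2-3z^{2n},\,-6nz^{2n-1}x)^T$, which vanishes only at the origin. Write any other point of $Q$ as $(\omega^nx_1,\omega z_1)$, with $0<\omega\le1$ and $\max\{|x_1|,|z_1|\}=1$. At this point, $|V|\le4\omega^{3n}$ and $\|\nabla V\|\ge\omega^{3n-1}\|\nabla V(x_1,z_1)\|$. The last factor is bounded away from zero, so (9) holds.

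For $0<\omega\le1$, put $\eta=6n\omega^{3n-1}$. The curves $x=\pm z^n$, $0\le z\le\omega$, form a slow path through the origin. The segment from $(-\omega^n,\omega)$ to $(\omega^n,\omega)$ is a fall, with $\lambda=3(\omega^{2n}-x^2)$. At its midpoint, $\|\nabla V\|=3\omega^{2n}$, which is a fixed multiple of $\eta^{2\mu/3}$. Letting $\omega\to0$ completes the proof. ■

For the final lemma, we combine a fall of this kind with a slow path modeled on the construction of Whitney (1935).

**Lemma 8** *Let $2\le m\le d$, $k>m$ and $\gamma'>\beta(k-m)/(k-1)$. There are a function $V$ of smoothness $k$ on $R^d$, for which the largest corank in (8) is $m$, and a compact set $Q$, such that (7) with $f=\nabla V$ and exponent $\gamma'$ fails for every $C$.*

**Proof.** It suffices to take $d=m$, since the squares of any further coordinates can be added to $V$. Denote the first two coordinates by $x$ and $z$. Write $\|\cdot\|_k$ for the Hölder norm on $R^m$ that corresponds to smoothness $k$.

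*The slow path.* Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[1/2,\infty)$. Let $W_0(\theta)=\sigma(x)$ and $Z=[-1,1]^m$. For an integer $M\ge2$, put $J=M^m$ and $q=1/(2M)$. Divide $Z$ into $J$ equal cells with centers $c_j$, and let $Z_j=c_j+qZ$.

Taking the cubes $Z_j$ row by row, choose disjoint polygonal arcs $\Gamma_0,\ldots,\Gamma_J$ as follows, where left and right refer to $x$. For $0<j<J$, the arc $\Gamma_j$ joins the center of the right face of $Z_j$ to the center of the left face of $Z_{j+1}$. The arc $\Gamma_0$ joins the centers of the left faces of $Z$ and $Z_1$, and $\Gamma_J$ joins those of the right faces of $Z_J$ and $Z$. Apart from their ends, the arcs lie in the interior of $Z$ and avoid all the $Z_j$.

There is a $C^\infty$ function $W_1$ that equals

- $W_0$ outside $Z$ and near $\partial Z$,
- $\{j-1+W_0((\theta-c_j)/q)\}/J$ near $Z_j$, and
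- $j/J$ near $\Gamma_j$.

Indeed, these prescriptions agree near the ends of the arcs, so a partition of unity joins them. For $n\ge1$, let $W_{n+1}$ equal $\{j-1+W_n((\theta-c_j)/q)\}/J$ on each $Z_j$ and equal $W_1$ elsewhere.

The difference $W_{n+1}-W_n$ is a sum of translates of $J^{-n}(W_1-W_0)(\theta/q^n)$ with disjoint supports. Since $Jq^k<1$, summing a geometric series gives

$$\|W_n\|_k=O(1/E),\qquad\text{where } E=(Jq^k)^n.$$

By induction, the centers of the left and right faces of $Z$ are joined by a polygonal path on which $\|\nabla W_n\|\le(Jq)^{-n}\max\sigma'$. For $n=0$ it is the straight segment. Each later path consists of the arcs $\Gamma_j$, where the gradient vanishes, and $J$ reduced copies of the preceding path. On this path,

$$\|\nabla(EW_n)\|\le\eta_n,\qquad\text{where }\eta_n=q^{(k-1)n}\max\sigma'. \tag{24}$$

*The fall.* Put $h=E^{1-\beta}$. Let $S=\sigma$ if $k\le3$, and let $S(x)=\frac12+\frac32x-2x^3$ if $k>3$. In both cases, $S$ is nondecreasing on $[-1/2,1/2]$, agrees with $\sigma$ at $\pm1/2$, and has zero derivative at these two points.

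Choose nonnegative $C^\infty$ functions $\psi$, $\zeta$ and $\chi$ as follows. The function $\psi$ is supported in $[3,5]$ and equals $1$ near $4$. The function $\zeta$ is supported in $[2,6]$ and equals $1$ near $[3,5]$. The function $\chi$ has compact support in $R^m$ and equals $1$ on $[-7,7]^m$. Define

$$V_n(\theta)=\chi(\theta)\,E\left\{W_n(\theta)+\zeta(z)\left[S\big(x(1+\psi(z)/h)\big)-\sigma(x)\right]\right\}.$$

The norms $\|V_n\|_k$ are bounded in $n$. For $k\le3$, this is because the derivatives of order $i$ of $S(x(1+\psi/h))$ are $O(h^{-i})$ on bounded sets. By interpolation, its norm there is $O(h^{-k})=O(1/E)$. For $k>3$, it is because $S$ is cubic and $E=h^3$, so that $E\,S(x(1+\psi/h))$ is a polynomial in $x$ and $\psi$ with bounded coefficients.

In the $(x,z)$-plane, $\nabla V_n$ vanishes on the two curves

$$x=\pm\frac{1}{2(1+\psi(z)/h)},\qquad1\le z\le4.$$

It also vanishes on the paths along $\partial Z$ from $(\pm1,0)$ through $(\pm1,1)$ to $(\pm1/2,1)$. With the path in (24), these form a slow path whose ends lie on the line $z=4$.

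Near the segment between those ends, $V_n=E\,S(x(1+1/h))$. This segment, traversed from right to left, is therefore a fall. Along it, $V_n$ drops by $E$ over a distance less than $h$. We obtain a $2\eta_n$-loop on which $\|\nabla V_n\|$ reaches at least $G_n=E/h=E^\beta$.

*Assembly.* Define $m'$ by $J=q^{-m'}$. Then $G_n$ is a fixed multiple of $\eta_n^{\beta(k-m')/(k-1)}$. Since $m'\to m$ as $M\to\infty$, we can fix $M$ so that $G_n/\eta_n^{\gamma'}\to\infty$. Set

$$V(\theta)=\sum_{j\ge1}2^{-(k+1)j}\,V_{n_j}\big(2^j(\theta-p_j)\big),$$

where the $p_j$ are bounded and are chosen so that the supports lie in disjoint open cubes. The $j$-th term has norm $O(2^{-j})$, so $V$ has smoothness $k$. As $V$ vanishes outside a bounded set, the largest corank is $m$.

After rescaling space and time, the $j$-th term provides a $2^{1-kj}\eta_{n_j}$-loop on which $\|\nabla V\|$ reaches at least $2^{-kj}G_{n_j}$. Choose $n_j$ so large that

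$$2^{-kj}G_{n_j}\ge j\,\big(2^{1-kj}\eta_{n_j}\big)^{\gamma'}.$$

All these loops lie in one compact set $Q$. By (23), no constant $C$ can serve in (7). This finishes the proof of the lemma and of the Proposition. ■

**Remark.** Condition (6) cannot be replaced by (5), even for polynomials and even when $w_t\to0$. In the plane, take $f(x,z)=(-xz,\,x^2)^T$ and $V(x,z)=z$. Then $\nabla V^Tf=x^2$ and $\Theta_0=\{x=0\}$, so (5) holds. Descend the right half of the unit circle with speed $x+\varepsilon$, and return along the vertical diameter with speed $\varepsilon$. This is an $\varepsilon$-loop. Using $\varepsilon=1/j$ on the $j$-th circuit, we obtain from (23) a bounded solution of (1) with $w_t\to0$. It has the cluster point $(1,0)$, where $f\ne0$. Thus the gap that Findley found for $d>1$ cannot be closed under (5) alone.

## References

Theorem numbers for [10] and [11] refer to the arXiv versions.

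[1] Absil, P.-A., R. Mahony and B. Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 531-547.

[2] Benaïm, M. (1996). A dynamical system approach to stochastic approximations. *SIAM J. Control Optim.* 34, 437-472.

[3] Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, 1-68. Springer: Berlin.

[4] Dereich, S. and S. Kassing (2021). Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.

[5] Derevitzkiĭ, D. P. and A. L. Fradkov (1981). *Applied Theory of Discrete Adaptive Control Systems.* (In Russian) Nauka: Moscow.

[6] Findley, D. F. (2002). Convergence of a Robbins-Monro algorithm for recursive estimation with non-monotone weights for functions with a restricted domain and multiple zeros. Statistical Research Report RR2001/02 (revised), U.S. Census Bureau.

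[7] Hurley, M. (1995). Chain recurrence, semiflows, and gradients. *J. Dynam. Differential Equations* 7, 437-456.

[8] Kushner, H. J. and D. S. Clark (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Springer: New York.

[9] Łojasiewicz, S. (1965). *Ensembles semi-analytiques.* I.H.E.S.: Bures-sur-Yvette.

[10] Tadić, V. B. (2015). Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125, 1715-1755. arXiv:0907.1020.

[11] Tadić, V. B. and A. Doucet (2017). Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab.* 27, 3255-3304. arXiv:1709.00291.

[12] Wang, I.-J., E. K. P. Chong and S. R. Kulkarni (1996). Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Adv. Appl. Prob.* 28, 784-801.

[13] Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* 1, 514-517.

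[14] Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 495-515.

[15] Yomdin, Y. and G. Comte (2004). *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Mathematics 1834. Springer: Berlin.
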